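\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newenvironment{Proof}{\par\noindent\textsc{Proof:} }{\hfill$\blacksquare$\par\vspace{0.25cm}}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dz}[1]{\langle #1\rangle}

\begin{document}

\title{Rate-Optimal White Noise Calibration for\\ Inertial Sensors with an Integrating Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
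The stochastic errors of inertial sensors are commonly calibrated by matching the Allan variance at dyadic scales to a model in which quantization is an additive noise. The best estimator of this kind is known, but not the best accuracy obtainable from a sensor that actually rounds its integrated signal. This paper determines that accuracy, up to absolute constants, for the level $\sigma$ of Gaussian white noise observed through an ideal, undithered integrating quantizer. Take the quantization step and the sampling period as units. Let $\sigma\le 1$, let $b$ be the bias, and let the remaining errors, which may depend on the past of the signal, have mean square at most $\kappa^2$. With $T$ samples, the local minimax risk for the squared relative error, truncated at one, is of order $\min\{1,(1/T+\kappa^2/\sigma^2)/\Gamma\}$, where $\Gamma=\min_{q\ge1}\{\operatorname{dist}(qb,\Z)+q^2\sigma^2\}$. This order is attained, without knowledge of $b$, $\sigma$ or $\kappa$, by matching the Allan variance at a single averaging time selected from the data. For $\kappa=0$ and almost every bias, the effective sample size is $T\sigma^{2/3}$, while moment matching at any fixed number of dyadic scales asymptotically achieves at most $T\sigma^2$, both up to logarithms of $\sigma$ and bias-dependent constants.
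\end{abstract}

\begin{IEEEkeywords}
Allan Variance, Wavelet Variance, Inertial Measurement Unit, Quantization, Generalized Method of Wavelet Moments, Minimax Estimation, Diophantine Approximation
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A navigation filter needs a stochastic model for the errors of its inertial sensors. This model is usually obtained from a static record through the Allan Variance (AV) or, equivalently, the Haar Wavelet Variance (WV). The customary model is a sum of quantization noise, white noise, bias instability, random walk and drift \cite{ieee}. Its parameters can be estimated automatically by the Generalized Method of Wavelet Moments (GMWM) \cite{gmwm}, by its robust version \cite{rgmwm}, or by regression on the logarithm of the AV \cite{armav}. To decide which technique is optimal, Guerrier et al.\ \cite{source} introduced the class of Generalized Method of Wavelet Functional Moments (GMWFM) estimators, which match a function of the dyadic WV, and found the smallest asymptotic variance in that class. This leaves open how accurately a sensor can be calibrated by \emph{any} method, and whether the AV can deliver that accuracy.

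The question is most delicate for the first two terms of the model. The quantization term describes a device that integrates its input and reports the number of whole pulses accumulated, as a pulse-output gyroscope or accelerometer does. When the white noise is small relative to one pulse, the rounding errors of such a device are far from an independent noise, as is well known for sigma-delta modulators \cite{gray,wong,gunturk}. The available statistical limits concern other regimes. Write $\sigma\le1$ for the white noise level in pulses per sample and $T$ for the record length. If rounding is replaced by independent Gaussian errors, the effective sample size for estimating $\sigma$ is $T\sigma$ \cite{gloter}. With independent one-sided errors it is $T\sigma^{2/3}$ \cite{bjr}. For true rounding, studied in \cite{delattre}, Rosenbaum \cite{rosenbaum} achieves $T\sigma^2$ in a setting where the bias is negligible at the scale of the quantizer. (We have translated these high-frequency results into our units.) A sensor at rest, however, measures gravity or the rotation of the Earth, so its constant input need not be negligible. The same observation scheme arises when oscillator jitter is measured from counts or sampled bits \cite{fischer,allini,bernard}. In particular, the idea of choosing accumulation times at which a small jitter can change the count appears in \cite{bernard}. We know of no matching upper and lower bounds for a general bias.

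This paper gives such bounds for Gaussian white noise and an ideal, undithered integrating quantizer. They hold for every bias $b$, every $\sigma\le1$ and every $T$, and are governed by
\begin{equation}\label{eq:Gamma}
\Gamma(b,\sigma):=\min_{q=1,2,\ldots}\big\{\dz{qb}+q^2\sigma^2\big\},
\end{equation}
where $\dz{x}$ is the distance from $x$ to the nearest integer. The results are the following.
\begin{enumerate}
\item In the absence of other errors, the effective sample size is of order at most $1+T\Gamma$ for every method (Theorem~\ref{thm:info}). The order $T\Gamma$ is attained by matching the AV at one averaging time $\tau$, chosen from the data so that $\tau b$ is close to an integer (Theorem~\ref{thm:upper}).
\item If the other errors are only known to have mean square at most $\kappa^2$, and may depend on the past of the signal, the local minimax risk for the truncated squared relative error is of order $\min\{1,(1/T+\kappa^2/\sigma^2)/\Gamma\}$. The same estimator attains it (Theorem~\ref{thm:minimax}).
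\item In the absence of other errors and for almost every bias, the smallest asymptotic variance in the GMWFM class exceeds the attainable order $1/\Gamma$ by a factor of at least $\sigma^{-4/3+o(1)}$ as $\sigma\to0$. This holds even when the exact formula for the AV is used and the bias is known (Theorem~\ref{thm:dyadic} and Corollary~\ref{cor:gap}).
\end{enumerate}
Bias instability, random walk and drift are treated as nuisance terms throughout, and their parameters are not estimated.

Sec.~\ref{sec:notation} collects the notation. Sec.~\ref{sec:main} defines the model, proves the information bound, and constructs the estimator. Sec.~\ref{sec:compare} compares it with estimators based on dyadic scales, and Sec.~\ref{sec:conclusion} concludes.

\section{Notational Convention}\label{sec:notation}

\textit{Conventions}
\begin{center}
\begin{tabular}{ll}
$\lfloor x\rfloor$, $\{x\}$, $\dz{x}$ & integer part, fractional part, and distance to $\Z$\\
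$c$, $C$ & positive absolute constants, which may change between occurrences\\
$x\lesssim y$, $x\asymp y$ & $x\le Cy$; both $x\lesssim y$ and $y\lesssim x$\\
$Z$ & a standard normal random variable\\
$\KL(P\|P')$ & Kullback--Leibler divergence\\
oscillation & supremum minus infimum of a function over a set
\end{tabular}
\end{center}

\textit{Important Notations}
\begin{center}
\begin{tabular}{ll}
$X_t$, $Y_t$ & integrated signal and accumulated pulse count\\
$\Gamma$, $r$ & $\Gamma:=\Gamma(b,\sigma)$ from Eq.~\eqref{eq:Gamma}, and $r:=\sigma/\sqrt{\Gamma}$\\
$\varphi(x)$ & $\{x\}(1-\{x\})$\\
$\vartheta(\delta,s)$ & $(2\pi s^2)^{-1/2}\sum_{k\in\Z}e^{-(k-\delta)^2/(2s^2)}=\sum_{k\in\Z}e^{-2\pi^2k^2s^2}\cos(2\pi k\delta)$\\
$\lambda_k$ & $\exp(2\pi \mathrm{i}kb-2\pi^2k^2\sigma^2)$\\
$g_t$ & $(Y_{t+2\tau}-2Y_{t+\tau}+Y_t)^2$, for a given integer averaging time $\tau\ge1$
\end{tabular}
\end{center}

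\section{Optimal Calibration from Pulse Counts}\label{sec:main}

\subsection{The model and its Allan variance}

The sampling period and the quantization step are the units of time and of the integrated signal.

\begin{Assumption}[Integrating quantizer]\label{as:model}
The observations are $Y_t=\lfloor X_t\rfloor$, $t=0,\ldots,T$, where
\begin{equation}\label{eq:model}
X_t=U+bt+\sigma W_t+\int_0^t\beta_u\,du,\qquad b\in\mathbb{R},\quad 0<\sigma\le1 .
\end{equation}
Here $W$ is a standard Brownian motion for a filtration $(\F_t)$, and $U\in[0,1)$ is $\F_0$-measurable.
\end{Assumption}

\begin{Assumption}[Remaining errors]\label{as:rest}
The process $\beta$ is progressively measurable and $\E\int_0^T\beta_u^2\,du\le\kappa^2T$.
\end{Assumption}

Under Assumption~\ref{as:model} the sensor outputs $Y_t-Y_{t-1}$ and carries the rounding residue over to the next sample. The constant $b$, which we call the bias, includes any constant input. Assumption~\ref{as:rest} covers bias instability, random walk, drift and Gauss--Markov terms, with $\kappa^2$ bounding the mean square of their sum over the record. It also covers feedback errors, such as lock-in, which depend on $X$ itself. We write $\mathcal{M}(b,\sigma,\kappa)$ for the set of laws of $(Y_0,\ldots,Y_T)$ allowed by the two assumptions, and $P_{b,\sigma}$ for the law obtained when $\beta=0$ and $U$ is uniform.

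The empirical AV at averaging time $\tau$ is the average of $g_t/(2\tau^2)$. Its mean follows from a calculation that is classical for sigma-delta modulators \cite{gray,wong}. We also need a monotonicity property. Define
\[
\Psi(\delta,s):=s^2+\E\varphi(\delta+sZ),\qquad M(\delta,s):=4\Psi(\delta,s)-\Psi(2\delta,\sqrt2\,s).
\]

\begin{Lemma}\label{lem:av}
Under $P_{b,\sigma}$ we have $\E g_t=M(\tau b,\sigma\sqrt\tau)$. Moreover, $\partial\Psi/\partial(s^2)=\vartheta$, the function $M$ is $6$-Lipschitz in $\delta$, and $\partial M/\partial s\ge1/3$ whenever $s>0$ and $s\ge\dz{\delta}$.
\end{Lemma}

\begin{Proof}
Given $W$, the residue $\{X_t\}$ is uniform. Hence $Y_{t+\tau}-Y_t$ has conditional mean $X_{t+\tau}-X_t$ and conditional variance $\varphi(X_{t+\tau}-X_t)$, so its variance is $\Psi(\tau b,\sigma\sqrt\tau)$. The first claim follows by applying
\begin{equation}\label{eq:para}
(x-y)^2=2x^2+2y^2-(x+y)^2
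\end{equation}
to two consecutive centered increments. The function $\varphi$ is $1$-Lipschitz, and $\varphi''/2$ is the Dirac comb on $\Z$ minus one. This gives the Lipschitz bound and, by the heat equation, the derivative of $\Psi$.

Pairing $k$ with $-k$ in the first series for $\vartheta(\dz{\delta},s)$ gives $\vartheta(\delta,s)\ge e^{-\dz{\delta}^2/(2s^2)}\vartheta(0,s)$. The second series gives $\vartheta(2\delta,\sqrt2s)\le\vartheta(0,s)$. For $s\ge\dz{\delta}$ we thus have
\[
\frac{\partial M}{\partial s}=2s\big[4\vartheta(\delta,s)-2\vartheta(2\delta,\sqrt2s)\big]\ge 2s(4e^{-1/2}-2)\vartheta(0,s)\ge\frac{2(4e^{-1/2}-2)}{\sqrt{2\pi}},
\]
which exceeds $1/3$.
\end{Proof}

\begin{Remark}
Averaging $M(\tau b,\sigma\sqrt\tau)/(2\tau^2)$ over $b\in[0,1]$ gives the usual formula $\sigma^2/\tau+3Q^2/\tau^2$ with $Q^2=1/12$. A fixed irrational $b$ behaves differently. For fixed $\tau$, the identity $\partial\Psi/\partial(s^2)=\vartheta$ shows that the AV equals $[4\varphi(\tau b)-\varphi(2\tau b)]/(2\tau^2)$ up to an error that is exponentially small in $1/\sigma^2$. The closed-form GMWM estimator of $\sigma^2$ in \cite{source}, with fixed scales and weights, is linear in the empirical AV. Under $P_{b,\sigma}$, the ratio of its mean to $\sigma^2$ therefore tends to $0$ or $\pm\infty$ as $\sigma\to0$.
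\end{Remark}

The next lemma explains the role of $\Gamma$. In time $1/\Gamma$ the noise moves the signal by about $r$. In a comparable time, the points $tb$ modulo one fill the circle at this same resolution.

\begin{Lemma}\label{lem:arith}
Let $0<\sigma\le1$.
\begin{enumerate}
\item[(a)] We have $\sigma^2\le\Gamma\le2\sigma^{2/3}$, so that $r\le1$ and $\Gamma\le2$. The set of $b\in[0,1]$ with $\Gamma\le x\sigma^{2/3}$ has measure at most $2x^{3/2}$.
\item[(b)] For every real $x$, any set of at least $2/\Gamma$ consecutive integers contains a $t$ with $\dz{tb-x}<3r$. Among $n$ consecutive integers, at most $(n+2/\Gamma)(\ell+5r)$ have $tb$ modulo one in a given arc of length $\ell$.
\item[(c)] $\sum_{k\ne0}e^{-k^2r^2}|1-\lambda_k|^{-2}\lesssim\Gamma^{-2}$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
By Dirichlet's theorem, for each real $H\ge1$ there are coprime $p,q$ with $1\le q\le H$ and $|qb-p|<1/H$. Taking $H=\sigma^{-2/3}$ gives the upper bound in (a), and the lower bound is immediate. If $\Gamma\le x\sigma^{2/3}$, then $\dz{qb}\le x\sigma^{2/3}$ for some $q\le\sqrt x\,\sigma^{-2/3}$. A union bound completes (a).

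For (b), take $H=2/\Gamma$. Then $\Gamma\le\Gamma/2+q^2\sigma^2$, so $1/q\le\sqrt2\,r$. Modulo one, any $q$ consecutive points $tb$ are obtained from a translate of the grid $\{0,1/q,\ldots,(q-1)/q\}$ by moving each point by less than $1/H\le1/q$. One of them is therefore within $3/(2q)<3r$ of $x$, and at most $q\ell+3$ lie in the arc. Finally, $\lceil n/q\rceil(q\ell+3)\le(n+q)(\ell+3/q)$.

For (c), note that
\[
|1-\lambda_k|\gtrsim\min\{1,\dz{kb}+k^2\sigma^2\}\ge\max\{\Gamma/2,\dz{kb}\}.
\]
If $0<|k-k'|\le1/(2r)$, then $(k-k')^2\sigma^2\le\Gamma/4$, so $\dz{kb-k'b}\ge3\Gamma/4$. By this separation, the sum of $|1-\lambda_k|^{-2}$ over $j/(2r)<k\le(j+1)/(2r)$ is at most $C\Gamma^{-2}$ for each $j\ge0$. Multiply by $e^{-j^2/4}$ and sum over $j$. Negative $k$ contribute the same amount.
\end{Proof}

The $\lambda_k$ are the eigenvalues of the Markov chain of residues $\{X_t\}$ when $\beta=0$, and $\Gamma\asymp\min_{k\neq0}|1-\lambda_k|$. Thus $\Gamma$ is comparable to the spectral gap of this chain in the sense of Chatterjee \cite{chatterjee}.

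\subsection{The information in the record}

\begin{Theorem}\label{thm:info}
For all $b\in\mathbb{R}$, $T\ge1$ and $\sigma,\sigma'\in(0,1]$ with $1/2\le\sigma'/\sigma\le2$,
\[
\KL(P_{b,\sigma}\|P_{b,\sigma'})\lesssim\big(1+T\,\Gamma(b,\sigma)\big)\log^2(\sigma'/\sigma).
\]
\end{Theorem}

\begin{Proof}
We reveal more than the counts, in such a way that the likelihood becomes explicit. Put $\eta:=|\log(\sigma'/\sigma)|$.

\emph{Step 1: reduction.} Let $q$ attain the minimum in Eq.~\eqref{eq:Gamma} and let $p$ be an integer nearest to $qb$. Set $\delta:=qb-p$, $s:=q\sigma$ and $s':=q\sigma'$, so that $|\delta|+s^2=\Gamma$. The process
\[
R_t:=qX_t-pt=qU+\delta t+sW_t
\]
satisfies $Y_t=\lfloor(pt+\lfloor R_t\rfloor)/q\rfloor$ at integer times. We use the same $p$ and $q$ under both parameter values. The variable $\lfloor R_0\rfloor$ has a parameter-free law and is independent of $\{R_0\}$, which is uniform. Hence $R$ modulo one is a stationary diffusion on the circle.

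\emph{Step 2: excursions.} Mark each excursion of $R$ away from $\Z$ by its duration $\ell$ and its type. There are four types: the excursion starts upward or downward, and it either returns to its starting level or reaches the adjacent one. Let $d\in\{0,\pm1\}$ be its displacement. Let $L_t$ be the sum of the semimartingale local times of $R/s$ at the points of $\Z/s$. By stationarity and the occupation formula, $\E L_T=sT$.

We use two standard facts. First, the marks after the first visit to $\Z$, indexed by local time, form a Poisson point process independent of the past \cite[Ch.~XII]{ry}. Denote its intensity by $n(\ell)\,d\ell$, with the type understood. Second, in the two-sided stationary process, the mark of the excursion covering time zero has the length-biased density $s\ell n(\ell)$, and time zero is uniformly placed within that excursion \cite{pitman}.

The intensity $n$ is the limit, as $y\downarrow0$, of $1/(2y)$ times the exit density of $R/s$ from an interval of length $1/s$, started at distance $y$ from the appropriate endpoint. The image and eigenfunction series for Brownian exit densities, multiplied by the Girsanov factor $\exp(\delta d/s^2-\delta^2\ell/(2s^2))$, give
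\[
n(\ell)=(8\pi\ell^3)^{-1/2}e^{-z^2/2}K_{|d|}(x),\qquad x:=s^2\ell,\qquad z^2:=\frac{(d-\delta\ell)^2}{s^2\ell},
\]
where
\begin{align*}
K_0(x)&=\sum_{k\in\Z}\Big(1-\frac{4k^2}{x}\Big)e^{-2k^2/x}
=\sqrt2\,\pi^{5/2}x^{3/2}\sum_{k\ge1}k^2e^{-\pi^2k^2x/2},\\
e^{-1/(2x)}K_1(x)&=\sum_{k\in\Z}\Big(\frac{(2k+1)^2}{x}-1\Big)e^{-(2k+1)^2/(2x)}
=\sqrt2\,\pi^{5/2}x^{3/2}\sum_{k\ge1}(-1)^{k+1}k^2e^{-\pi^2k^2x/2}.
\end{align*}
Both functions are smooth and positive. For $K_1$, positivity follows from the first series when $x\le1$ and from the second when $x\ge1$. The leading terms of the first series as $x\to0$, and of the second as $x\to\infty$, show that
\[
K_j(x)\lesssim x^{-j}e^{-x},\qquad |xK_j'(x)/K_j(x)|\lesssim j+x,\qquad j=0,1.
\]

\emph{Step 3: divergence of the marks.} Let $\tilde n$ be the intensity with $s'$ in place of $s$. Between $s$ and $s'$, both $x$ and $z^2$ change by a factor of at most four. Therefore
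\[
|\log(n/\tilde n)|\lesssim\eta\,(|d|+z^2+x),\qquad \max(n,\tilde n)\lesssim\ell^{-3/2}x^{-|d|}e^{-(z^2+x)/8}.
\]
The divergence between the two Poisson processes per unit of local time is $\int\Phi(n,\tilde n)\,d\ell$, summed over the types, where
\[
\Phi(n,\tilde n):=n\log(n/\tilde n)-n+\tilde n\le\tfrac12\max(n,\tilde n)\log^2(n/\tilde n).
\]
If $d=0$, then $z^2+x=(\delta^2/s^2+s^2)\ell$. By scaling, the integral is at most $C\eta^2(\delta^2/s^2+s^2)^{1/2}\le C\eta^2\Gamma/s$.

If $|d|=1$, it is at most $C\eta^2s^{-2}\int\ell^{-5/2}e^{-z^2/16}\,d\ell$. Put $\alpha:=1/(\sqrt8s)$ and $\mu:=|\delta|\alpha$, so that $z^2/16\ge(\alpha-\mu\ell)^2/(2\ell)$. The first-passage density $f(\ell):=\alpha(2\pi\ell^3)^{-1/2}e^{-(\alpha-\mu\ell)^2/(2\ell)}$ satisfies
\begin{equation}\label{eq:ig}
\int_0^\infty f(\ell)\,d\ell=1,\qquad\int_0^\infty\ell^{-1}f(\ell)\,d\ell=\frac\mu\alpha+\frac1{\alpha^2}=|\delta|+8s^2 .
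\end{equation}
This again gives $C\eta^2\Gamma/s$.

For the excursion covering time zero, the divergence is the sum over types of $\int\Phi(s\ell n,s'\ell\tilde n)\,d\ell$. The log-ratio is now at most $C\eta(1+z^2+x)$ in absolute value. The integral is thus at most $C\eta^2s\int\ell^{-1/2}e^{-x/16}\,d\ell$ if $d=0$, and at most $C\eta^2s^{-1}\int\ell^{-3/2}e^{-z^2/16}\,d\ell$ if $|d|=1$. By scaling and Eq.~\eqref{eq:ig}, both are at most $C\eta^2$.

\emph{Step 4: stopping.} Reveal $\lfloor R_0\rfloor$, the mark covering time zero, and the position of zero within that excursion. Then reveal the later marks in consecutive intervals of local time of length $\zeta$, until the total elapsed time exceeds $T$. The number $N$ of intervals is a stopping time with $N\le L_T/\zeta+1$. Almost surely, $R$ spends zero time in $\Z$ and avoids $\Z$ at integer times. Summing durations and displacements therefore recovers $\lfloor R_0\rfloor,\ldots,\lfloor R_T\rfloor$, by a rule that does not depend on the parameter. Data processing and the chain rule give
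\[
\KL(P_{b,\sigma}\|P_{b,\sigma'})\lesssim\eta^2+\E[N]\,\zeta\,\eta^2\Gamma/s\le\eta^2\big(1+(sT+\zeta)\Gamma/s\big).
\]
Letting $\zeta\to0$ proves the theorem.
\end{Proof}

\subsection{An estimator based on one averaging time}

For a window $I=\{t_0,\ldots,t_0+n\}$ with $n\ge1$, let $\osc_I(a)$ be the oscillation of $Y_t-at$ over $I$. We call $\min_a\osc_I(a)$ the \emph{width} of $I$, and the smallest minimizer its \emph{slope}. Without noise the width never exceeds one, so the window length at which it does so reveals the time scale $1/\Gamma$. Let $T':=\lfloor T/2\rfloor$. The estimator is defined as follows.
\begin{enumerate}
\item Let $\hat b$ be the slope of $\{0,\ldots,T'\}$.
\item For each power of two $n\le T'$, consider the windows $\{in,\ldots,(i+1)n\}$, $0\le i<\lfloor T'/n\rfloor$. Let $\hat n$ be the smallest $n$ for which more than half of them have width greater than one.
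\item Let $\hat\tau$ be the smallest minimizer of $\dz{\tau\hat b}$ over the integers $2^{10}\hat n<\tau\le2^{11}\hat n$.
\item Let $N:=\lfloor T'/\hat\tau\rfloor-2$, and let $\widehat M$ be the average of $g_t$ at averaging time $\hat\tau$ over $T'\le t<T'+N\hat\tau$. Set
\begin{equation}\label{eq:est}
\hat\sigma:=\hat s/\sqrt{\hat\tau},\qquad \hat s:=\argmin_{s\ge\dz{\hat\tau\hat b}}\big|\widehat M-M(\hat\tau\hat b,s)\big| .
\end{equation}
\end{enumerate}
If a step cannot be carried out, set $\hat\sigma:=1$. Since $\widehat M/(2\hat\tau^2)$ is an overlapping AV, Eq.~\eqref{eq:est} is a moment-matching estimator with a single moment. Two lemmas prepare its analysis. The first concerns Steps 1 and 2.

\begin{Lemma}\label{lem:width}
Let Assumption~\ref{as:model} hold with $\beta=0$. Let $I=\{t_0,\ldots,t_0+n\}$, and let $\omega$ be the oscillation of $\sigma W$ on $[t_0,t_0+n]$. There is an absolute constant $C_0\ge48$ such that, conditionally on $\F_{t_0}$:
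\begin{enumerate}
\item[(a)] if $n\Gamma\le1/64$, the width of $I$ exceeds one with probability at most $1/4$;
\item[(b)] if $n\Gamma\ge C_0$, the width exceeds one with probability at least $3/4$, and the slope $a$ always satisfies $|a-b|\lesssim(\omega+r)/n$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
For (a), take $p$, $q$ and $R$ as in the proof of Theorem~\ref{thm:info}. Since $q\le1/r$, the oscillation of $R$ over $I$ is at most $n\Gamma+\omega/r$. If this is less than one, then $\lfloor R_t\rfloor\in\{j,j+1\}$ on $I$ for some integer $j$. In that case
\[
qY_t-pt=\lfloor R_t\rfloor-\big(\lfloor qX_t\rfloor-q\lfloor X_t\rfloor\big)\in[j-q+1,\,j+1],
\]
so $\osc_I(p/q)\le1$. Now $\E[\omega/r]=\sqrt{8n\Gamma/\pi}\le1/5$, and Markov's inequality gives $\Prob(\omega/r\ge63/64)\le1/4$.

For (b), let $k:=\lceil2/\Gamma\rceil\le4/\Gamma$ and $h:=\lfloor n/3\rfloor$, so that $h\ge\max(4k,n/4)$. Put $t_j:=t_0+jh$ and $I_j:=\{t_j,\ldots,t_j+k-1\}\subset I$ for $j=0,1,2$. Write $S_t:=X_t-bt$, let $\omega'\le\omega$ be the largest of the oscillations of $S$ over the three sets $I_j$, and put $\varepsilon:=6r+3\omega'$.

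Apply Lemma~\ref{lem:arith}(b) with $x=-S_{t_j}\pm(3r+\omega')$. It shows that each $I_j$ contains a time with $\{X_t\}\le6r+2\omega'$ and a time with $\{X_t\}\ge1-6r-2\omega'$. Since $Y_t-at=S_t-\{X_t\}-(a-b)t$, it follows that
\begin{equation}\label{eq:osc}
\osc_I(a)\ge1-2\varepsilon-2k|a-b|+\max_{i,j}\big|S_{t_i}-S_{t_j}-(a-b)(t_i-t_j)\big| .
\end{equation}
Let $a$ be the slope. Then $\osc_I(a)\le\osc_I(b)\le1+\omega$. The pair $(i,j)=(2,0)$ in Eq.~\eqref{eq:osc} gives $(h-k)|a-b|\le\omega+\varepsilon$, which is the claimed bound on the slope.

Since $\sigma\sqrt k\le2r$, this bound also yields $\E[\varepsilon+k|a-b|\mid\F_{t_0}]\lesssim r$. The maximum in Eq.~\eqref{eq:osc} is at least $|S_{t_0}-2S_{t_1}+S_{t_2}|/2$, which has the conditional law of $r\sqrt{h\Gamma/2}\,|Z|$. As $h\Gamma\ge C_0/4$, Markov's inequality shows that the right side of Eq.~\eqref{eq:osc} exceeds one with probability at least $3/4$ once $C_0$ is large enough.
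\end{Proof}

The second lemma concerns Step 4. The residues need a time of order $\sigma^{-2}$ to forget their starting point, which can be much longer than $1/\Gamma$. Nevertheless, at a suitable averaging time the AV concentrates as if blocks of length $1/\Gamma$ were independent. Let $C_1:=2^{12}C_0$.

\begin{Lemma}\label{lem:conc}
Let $\beta=0$ and let $X_0$ be arbitrary. Suppose that $16\le\tau\Gamma\le C_1$ and $\dz{\tau b}\le5r$, and put $m:=M(\tau b,\sigma\sqrt\tau)$. Then for all $N\ge1$ and $0<u\le1$,
\[
\Prob\Big(\Big|\frac1{N\tau}\sum_{t=0}^{N\tau-1}g_t-m\Big|>ur\Big)\le Ce^{-cu^2N}.
\]
\end{Lemma}

\begin{Proof}
\emph{Step 1: one block.} Let $G_i$ be the sum of $g_t$ over $i\tau\le t<(i+1)\tau$, and let $\omega_i$ be the oscillation of $\sigma W$ on $[i\tau,(i+3)\tau]$. Let $p$ be an integer nearest to $\tau b$. For $t$ in the block and $j=1,2$, we have $|X_{t+j\tau}-jp-X_t|\le10r+\omega_i$. Hence $g_t=0$ unless $\dz{X_t}\le10r+\omega_i$, and this requires
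\[
\dz{X_{i\tau}+(t-i\tau)b}\le10r+2\omega_i .
\]
By Lemma~\ref{lem:arith}(b), the block contains at most $C\tau\min(1,r+\omega_i)$ such times. Also $g_t\le(2+2\omega_i)^2$. Using $r\le1$, we obtain
\begin{equation}\label{eq:block}
0\le G_i\lesssim\tau(r+\omega_i+\omega_i^2)\lesssim\tau r\big(1+(\omega_i/r)^2\big).
\end{equation}
The variable $\omega_i/r$ is independent of $\F_{i\tau}$. It has the law of $\sqrt{\tau\Gamma}\le\sqrt{C_1}$ times the oscillation of $W$ on $[0,3]$, which has Gaussian tails. Thus $G_i/(\tau r)$ is sub-exponential given $\F_{i\tau}$, with absolute constants. Taking $X_0$ uniform shows in particular that $m\lesssim r$.

\emph{Step 2: the effect of the starting point.} Let $\E_x$ denote expectation given $X_0=x$. The function $v(x):=\E_xg_0$ is nonnegative and $1$-periodic, with integral $m$ by Lemma~\ref{lem:av}. Its Fourier coefficients therefore satisfy $|v_k|\le m$. For $t\ge1$ we have $\E_xg_t=\sum_kv_k\lambda_k^te^{2\pi\mathrm{i}kx}$, so the series
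\[
w_n(x):=\sum_{t\ge n}(\E_xg_t-m)
\]
converges absolutely. Eq.~\eqref{eq:block} gives $|w_0-w_n|\lesssim\tau r$ for $n\le2\tau$. Since $|\lambda_k|^\tau\le e^{-k^2r^2}$, Lemma~\ref{lem:arith}(c) gives
\[
\Big|\frac1\tau\sum_{n=\tau}^{2\tau-1}w_n(x)\Big|
=\Big|\sum_{k\ne0}\frac{v_k\lambda_k^\tau(1-\lambda_k^\tau)}{\tau(1-\lambda_k)^2}\,e^{2\pi\mathrm{i}kx}\Big|
\lesssim\frac{r}{\tau\Gamma^2}\le\tau r .
\]
Together, these bounds show that $\sup_x|w_0(x)|\lesssim\tau r$.

\emph{Step 3: martingales.} Define $D_i:=G_i-\tau m+w_0(X_{(i+1)\tau})-w_0(X_{i\tau})$. The Markov property gives $\E_xw_0(X_\tau)=w_\tau(x)$, and hence $\E[D_i\mid\F_{i\tau}]=0$. Moreover, $D_i$ is $\F_{(i+3)\tau}$-measurable. Along each residue class of $i$ modulo three, the variables $D_i/(\tau r)$ are thus martingale differences, and they are conditionally sub-exponential by Steps 1 and 2. Bernstein's inequality, applied to each class, gives
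\[
\Prob\Big(\Big|\sum_{i<N}D_i\Big|>uN\tau r/2\Big)\le6e^{-cu^2N}.
\]
The sum $\sum_{i<N}(G_i-\tau m)$ differs from $\sum_{i<N}D_i$ by at most $C\tau r$. This proves the lemma when $uN$ exceeds a large absolute constant. Otherwise the claimed bound is trivial.
\end{Proof}

\begin{Theorem}\label{thm:upper}
Under Assumption~\ref{as:model} with $\beta=0$, for all $T\ge1$ and $0<u\le1$,
\[
\Prob\big(|\hat\sigma/\sigma-1|>u\big)\le C\exp\big(-c\,u^2\,T\,\Gamma(b,\sigma)\big).
\]
\end{Theorem}

\begin{Proof}
We may assume that $u^2T\Gamma$ exceeds a large absolute constant. By Lemma~\ref{lem:width}(a) and the Azuma--Hoeffding inequality, a power of two $n\le1/(64\Gamma)$ passes the test in Step 2 of the estimator with probability at most $e^{-cT/n}$. These probabilities sum to at most $Ce^{-cT\Gamma}$. Likewise, by Lemma~\ref{lem:width}(b), the first power of two that is at least $C_0/\Gamma$ fails the test with probability at most $e^{-cT\Gamma}$.

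Lemma~\ref{lem:width}(b) also gives $|\hat b-b|\lesssim r(1+\omega/r)/T$, where $\omega/r$ has the law of $\sqrt{T'\Gamma}$ times the oscillation of $W$ on $[0,1]$. Hence, outside an event of probability at most $Ce^{-cu^2T\Gamma}$,
\begin{equation}\label{eq:good}
\frac1{64\Gamma}<\hat n\le\frac{2C_0}{\Gamma}\qquad\text{and}\qquad\frac{C_1}{\Gamma}\,|\hat b-b|\le\frac{ur}9 .
\end{equation}

Assume Eq.~\eqref{eq:good}. Every candidate $\tau$ in Step 3 satisfies $16\le\tau\Gamma\le C_1$. By Lemma~\ref{lem:arith}(b), one of them has $\dz{\tau b}<3r$. Therefore $\dz{\hat\tau\hat b}\le4r$ and $\dz{\hat\tau b}\le5r$. Condition on $\F_{T'}$, which fixes $\hat b$ and $\hat\tau$. Since $N\gtrsim T\Gamma$, Lemma~\ref{lem:conc} shows that
\[
|\widehat M-M(\hat\tau b,s)|\le ur/2,\qquad s:=\sigma\sqrt{\hat\tau},
\]
except with probability at most $Ce^{-cu^2T\Gamma}$.

We have $s=r\sqrt{\hat\tau\Gamma}\ge4r\ge\dz{\hat\tau\hat b}$, so $s$ lies in the range searched in Eq.~\eqref{eq:est}. By Lemma~\ref{lem:av}, $M(\hat\tau\hat b,\cdot)$ has slope at least $1/3$ on that range, and $M(\hat\tau\hat b,\hat s)$ is the projection of $\widehat M$ onto its image. Thus
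\[
|\hat s-s|\le3|\widehat M-M(\hat\tau\hat b,s)|\le\tfrac32ur+18\hat\tau|\hat b-b|\le4ur\le us ,
\]
which is the assertion.
\end{Proof}

\subsection{The minimax risk}

We now allow the remaining errors. Let $\Lambda(\tilde\sigma,\sigma):=\min\{1,(\tilde\sigma/\sigma-1)^2\}$ and define the local minimax risk
\[
\mathcal{R}_T(b,\sigma,\kappa):=\inf_{\tilde\sigma}\ \sup_{\sigma/2\le\sigma'\le\sigma}\ \sup_{P\in\mathcal{M}(b,\sigma',\kappa)}\E_P\,\Lambda(\tilde\sigma,\sigma').
\]
The infimum is over all estimators based on $Y_0,\ldots,Y_T$, including those that use the values of $b$, $\sigma$ and $\kappa$.

\begin{Theorem}\label{thm:minimax}
Under Assumptions~\ref{as:model} and~\ref{as:rest}, for all $b\in\mathbb{R}$, $0<\sigma\le1$, $\kappa\ge0$ and $T\ge1$,
\[
\mathcal{R}_T(b,\sigma,\kappa)\asymp\min\Big\{1,\ \frac1{\Gamma(b,\sigma)}\Big(\frac1T+\frac{\kappa^2}{\sigma^2}\Big)\Big\}.
\]
The upper bound is attained by $\hat\sigma$, which does not depend on $b$, $\sigma$ or $\kappa$.
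\end{Theorem}

\begin{Proof}
We use F\"ollmer's relation between entropy and drift \cite{follmer,lehec}, applied conditionally on the starting point. Let $\Prob_0$ be the law of the path $(X_t)_{t\le T}$ when $\beta=0$. Any path law $\mathbb{Q}$ given by Eq.~\eqref{eq:model}, with the same law of $U$, satisfies
\[
\KL(\mathbb{Q}\|\Prob_0)\le\frac1{2\sigma^2}\E\int_0^T\beta_u^2\,du .
\]
Conversely, every $\mathbb{Q}$ with finite divergence has a representation as in Eq.~\eqref{eq:model}, possibly with another law of $U$, in which $\E\int_0^T\beta_u^2\,du\le2\sigma^2\KL(\mathbb{Q}\|\Prob_0)$. Put $\rho:=T\kappa^2/\sigma^2$.

\emph{Upper bound.} Integrating the tail in Theorem~\ref{thm:upper} gives $\E_{\Prob_0}\exp(cT\Gamma\Lambda(\hat\sigma,\sigma))\le C$. The entropy inequality $\E_{\mathbb{Q}}F\le\KL(\mathbb{Q}\|\Prob_0)+\log\E_{\Prob_0}e^F$ then yields
\[
\E_{\mathbb{Q}}\Lambda(\hat\sigma,\sigma)\lesssim\frac{1+\rho}{T\Gamma}.
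\]
The same bound holds at each $\sigma'\in[\sigma/2,\sigma]$, because $\Gamma/4\le\Gamma(b,\sigma')\le\Gamma$. Also $\Lambda\le1$.

\emph{Lower bound.} Let $\eta^2:=c_0\min\{1,(1+\rho)/(T\Gamma)\}$ and $\sigma':=\sigma e^{-\eta}$. For a small absolute constant $c_0$ we have $\sigma'\ge\sigma/2$, and Theorem~\ref{thm:info} gives
\[
\KL(P_{b,\sigma'}\|P_{b,\sigma})\le(2+\rho)/6 .
\]
Every value $\tilde\sigma$ satisfies $\Lambda(\tilde\sigma,\sigma)+\Lambda(\tilde\sigma,\sigma')\gtrsim\eta^2$. It therefore suffices to find members of $\mathcal{M}(b,\sigma,\kappa)$ and $\mathcal{M}(b,\sigma',\kappa)$ at total variation distance at most $1/2$. If $\rho\le1$, Pinsker's inequality shows that $P_{b,\sigma}$ and $P_{b,\sigma'}$ are such a pair.

If $\rho>1$, take $U$ uniform under $\Prob_0$ and define
\[
\frac{d\mathbb{Q}}{d\Prob_0}:=\frac{dP_{b,\sigma'}}{dP_{b,\sigma}}(Y_0,\ldots,Y_T).
\]
Under $\mathbb{Q}$ the counts have law $P_{b,\sigma'}$, and $\KL(\mathbb{Q}\|\Prob_0)=\KL(P_{b,\sigma'}\|P_{b,\sigma})\le\rho/2$. So $\mathbb{Q}$ has a representation with noise level $\sigma$ and $\E\int_0^T\beta_u^2\,du\le\kappa^2T$. The law $P_{b,\sigma'}$ thus belongs to both classes.
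\end{Proof}

\begin{Remark}
The lower bound involving $\kappa$ uses a feedback error. If $\beta$ is known to be independent of $W$, the upper bound and the lower bound $c\min\{1,1/(T\Gamma)\}$ remain valid. They match when $\kappa^2T\le\sigma^2$. We do not claim that the term involving $\kappa$ is sharp for that smaller class.
\end{Remark}

\section{Comparison with Dyadic Moment Matching}\label{sec:compare}

We now return to the GMWFM class, with data from $P_{b,\sigma}$. Let $\hat{\bm\nu}$ be the vector of overlapping empirical AVs at averaging times $1,2,\ldots,2^{J-1}$, which is twice the Haar WV at levels $1,\ldots,J$. Let $\bm\nu$ be its exact mean from Lemma~\ref{lem:av}, and put
\[
\mathbf{A}:=\frac{\partial\bm\nu}{\partial\log\sigma},\qquad\mathbf{V}:=\lim_{T\to\infty}T\cov(\hat{\bm\nu}).
\]
The limit exists because $\sup_{k\ne0}|\lambda_k|<1$, so that covariances decay geometrically. By \cite[Theorem~2 and Corollary~1]{source}, a GMWFM estimator of $\log\sigma$ that satisfies the regularity conditions there has asymptotic variance at least $(\mathbf{A}^\top\mathbf{V}^{-1}\mathbf{A})^{-1}$, whatever its function and weighting matrix. This is the most favorable case, in which the exact mean is used and $b$ is known.

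\begin{Theorem}\label{thm:dyadic}
Under $P_{b,\sigma}$, for all $b\in\mathbb{R}$, $0<\sigma\le1$ and $J\ge1$, the matrix $\mathbf{V}$ is positive definite and
\[
\mathbf{A}^\top\mathbf{V}^{-1}\mathbf{A}\lesssim\sum_{j=0}^J2^{-j}\exp\Big(-\frac{2\dz{2^jb}}{\sigma2^{j/2}}\Big).
\]
\end{Theorem}

\begin{Proof}
Put $\tau_j:=2^j$, $s_j:=\sigma\sqrt{\tau_j}$ and $\xi_j:=\dz{\tau_jb}/s_j$. Let $\vartheta_j^{(i)}$ be the $i$th derivative of $\vartheta(\cdot,s_j)$ at $\tau_jb$. Fix $\mathbf{a}\ne\mathbf{0}$. By Eq.~\eqref{eq:para}, there are coefficients $\gamma_0,\ldots,\gamma_J$, not all zero, such that $\mathbf{a}^\top\hat{\bm\nu}$ equals $B_T/T$ up to an error of order $1/T$ in $L^2$, where
\[
B_T:=\sum_{t=0}^{T-1}\sum_{j=0}^J\gamma_j(Y_{t+\tau_j}-Y_t)^2 .
\]
The two have the same mean, so Lemma~\ref{lem:av} gives
\begin{equation}\label{eq:deriv}
\mathbf{a}^\top\mathbf{A}=2\sum_j\gamma_j\sigma^2\tau_j\vartheta_j^{(0)} .
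\end{equation}

We bound $\var(B_T)$ from below by $\var(\E[B_T\mid W])$. As in Lemma~\ref{lem:av}, $\E[(Y_{t+\tau}-Y_t)^2\mid W]=\psi(X_{t+\tau}-X_t)$, where $\psi(x):=x^2+\varphi(x)$ and $\psi''$ is twice the Dirac comb. For $m\ge2$, the component of $\psi(X_{t+\tau_j}-X_t)$ in the $m$th Wiener chaos is therefore
\[
\frac{2\sigma^m\vartheta_j^{(m-2)}}{m!}\,\mathcal{I}_m\big(\mathbf{1}_{[t,t+\tau_j]}^{\otimes m}\big),
\]
where the multiple Wiener integral satisfies $\E\,\mathcal{I}_m(f)^2=m!\|f\|_2^2$ for symmetric $f$.

Consider the unit cube with lowest corner $(i_1,\ldots,i_m)\in\Z^m$, and let $l$ be the difference between the largest and smallest of these integers. On this cube, $\sum_{t\in\Z}\mathbf{1}_{[t,t+\tau]}^{\otimes m}=(\tau-l)_+$. There are at least $(l+1)^{m-2}$ corners with smallest coordinate $0$ and largest coordinate $l$. Orthogonality of the chaoses and Fatou's lemma give
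\[
\mathbf{a}^\top\mathbf{V}\mathbf{a}\ge4\sum_{m\ge2}\frac{\sigma^{2m}}{m!}\sum_{l\ge0}(l+1)^{m-2}F_m(l)^2,\qquad F_m(l):=\sum_j\gamma_j\vartheta_j^{(m-2)}(\tau_j-l)_+ .
\]

The function $F_m$ is affine on $[\lfloor\tau_j/2\rfloor,\tau_j]$ and on $[\tau_j,2\tau_j]$, and its two slopes differ by $\gamma_j\vartheta_j^{(m-2)}$. An affine function of slope $a$ has sum of squares at least $a^2n^3/12$ over $n+1$ consecutive integers. Hence
\[
\sum_{l=\lfloor\tau_j/2\rfloor}^{2\tau_j}F_m(l)^2\gtrsim\tau_j^3\big(\gamma_j\vartheta_j^{(m-2)}\big)^2 .
\]
On this range $l+1\ge\tau_j/2$, and each $l$ belongs to at most three such ranges. It follows that
\begin{equation}\label{eq:varlow}
\mathbf{a}^\top\mathbf{V}\mathbf{a}\gtrsim\sum_j\gamma_j^2\sigma^4\tau_j^3\sum_{i\ge0}\frac{(s_j^2/2)^i}{(i+2)!}\big(\vartheta_j^{(i)}\big)^2
\gtrsim\sum_j\gamma_j^2\sigma^4\tau_j^3\max_{|y|\le s_j}\vartheta(\tau_jb+y,s_j)^2 .
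\end{equation}
The last step applies the Cauchy--Schwarz inequality to the Taylor series of the entire function $\vartheta(\cdot,s_j)$, using $\sum_i2^i(i+2)!/(i!)^2<\infty$.

We claim that $\max_{|y|\le s_j}\vartheta(\tau_jb+y,s_j)\gtrsim e^{\xi_j}\vartheta_j^{(0)}$. If $\xi_j\le1$, take $y=0$. Otherwise $s_j<1/2$, and the first series for $\vartheta$ gives $\vartheta_j^{(0)}\lesssim s_j^{-1}e^{-\xi_j^2/2}$. Moving by $s_j$ toward the nearest integer gives a value of at least $cs_j^{-1}e^{-(\xi_j-1)^2/2}$, which proves the claim.

Eq.~\eqref{eq:varlow} shows that $\mathbf{V}$ is positive definite. Together with the claim, Eq.~\eqref{eq:deriv} and the Cauchy--Schwarz inequality, it yields
\[
(\mathbf{a}^\top\mathbf{A})^2\lesssim\mathbf{a}^\top\mathbf{V}\mathbf{a}\,\sum_j\tau_j^{-1}e^{-2\xi_j}.
\]
Maximizing $(\mathbf{a}^\top\mathbf{A})^2/\mathbf{a}^\top\mathbf{V}\mathbf{a}$ over $\mathbf{a}$ finishes the proof.
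\end{Proof}

\begin{Corollary}\label{cor:gap}
For almost every $b$ there is a constant $C_b$ such that, for all $0<\sigma\le1$ and $J\ge1$,
\[
\mathbf{A}^\top\mathbf{V}^{-1}\mathbf{A}\le C_b\,\sigma^2\log^4(2/\sigma)\qquad\text{and}\qquad\Gamma(b,\sigma)\ge\frac{\sigma^{2/3}}{C_b\log(2/\sigma)} .
\]
\end{Corollary}

\begin{Proof}
By the Borel--Cantelli lemma, almost every $b$ satisfies $\inf_{j\ge0}(j+1)^2\dz{2^jb}>0$. For $2^j\le\sigma^{-2}$ we then have $\dz{2^jb}\ge\varepsilon:=c_b/\log^2(2/\sigma)$ with $c_b>0$. These terms contribute at most $C\sigma^2/\varepsilon^2$ to the sum in Theorem~\ref{thm:dyadic}, and the others at most $2\sigma^2$.

For the second bound, apply Lemma~\ref{lem:arith}(a) with $\sigma=2^{-i}$ and $x=1/i$, $i\ge1$. The measures $2i^{-3/2}$ are summable. The Borel--Cantelli lemma and the monotonicity of $\Gamma$ in $\sigma$ give the result.
\end{Proof}

Table~\ref{tab:rates} summarizes the comparison. Its middle row refers to the model in which rounding is replaced by independent Gaussian errors of variance $1/12$. There the Fisher information per sample for $\log\sigma$ is $2\int_0^1\sigma^4(\sigma^2+\sin^2(\pi f)/3)^{-2}\,df\asymp\sigma$. For a typical bias and small enough $\sigma$, the true counts thus allow greater accuracy than the Cram\'er--Rao bound of the additive model suggests, while the dyadic scales allow much less.

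\begin{table}[ht]
\centering
\caption{Effective sample size for $\log\sigma$ when $\kappa=0$ and $T$ is large, for almost every bias, up to logarithms of $\sigma$ and bias-dependent constants}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Observations & Method & Effective sample size\\
\midrule
Pulse counts & Best GMWFM estimator & at most $T\sigma^2$\\
Additive Gaussian model & Cram\'er--Rao bound & $T\sigma$\\
Pulse counts & Eq.~\eqref{eq:est}, which is rate-optimal & $T\sigma^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

The dependence on the bias is substantial. If $b=p/q$ in lowest terms and $q^3\sigma^2\le1$, then $\Gamma=q^2\sigma^2$. If $b$ is the golden ratio, then $\dz{qb}\ge1/(3q)$ for all $q$, so $\Gamma\asymp\sigma^{2/3}$, the largest possible order. For $\sigma=10^{-3}$, Eq.~\eqref{eq:Gamma} gives $\Gamma=10^{-6}$ at $b=0$, $\Gamma=10^{-4}$ at $b=1/10$, and $\Gamma\approx1.1\times10^{-2}$ at the golden ratio. The constant input applied during calibration is therefore a design variable.

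\section{Conclusions}\label{sec:conclusion}

For Gaussian white noise of at most one pulse per sample behind an ideal integrating quantizer, we determined the best calibration accuracy up to absolute constants, for every bias and record length. It depends on the rational approximations of the bias through the single quantity $\Gamma(b,\sigma)$. Matching the AV attains this accuracy, provided that the exact formula is used and the averaging time is adapted to the bias. For almost every bias, restricting attention to dyadic scales costs a factor of at least $\sigma^{-4/3+o(1)}$ in asymptotic variance, which no choice of function or weighting matrix recovers.

The constants in the estimator were chosen for the proofs and have not been optimized or assessed by simulation. Sharp constants, sensors with dither or readout noise ahead of the quantizer, and joint estimation of the slowly varying error parameters remain open.

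\end{document}
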